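# When Explanations Keep Their Details: Local Convergence of Modified BP Depends on the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The $z^+$-rule explains a prediction through a chain of non-negative matrices. Sixt, Granz and Landgraf traced its class insensitivity to the convergence of this chain to rank one. In convolutional networks, they measured the convergence separately at each location. We ask whether depth forces this local convergence, for chains that are uniformly positive on the kernel window. On sequences it does: after $L$ blocks, the worst-case fraction of unconverged locations is $\Theta(1/\log L)$, however long the input is. On $N\times N$ images, the worst-case depth required is $e^{\Theta(N)}$. Up to such depths, a ReLU network of bounded width can keep the relevance of two classes almost orthogonal at almost every pixel. Repeated downsampling restores exponential convergence in every dimension. Our main tool is a variation diminishing theorem for band matrices that does not require total positivity.

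## 1. Introduction

Modified backpropagation (BP) methods explain a network by passing relevance scores from a logit to the input. Deep Taylor Decomposition, LRP$_{\alpha1\beta0}$ and Excitation BP all use the $z^+$-rule, whose matrices are non-negative (Montavon et al., 2017; Bach et al., 2015; Zhang et al., 2018). Sixt et al. (2020) showed that long products of such matrices approach rank one when their columns overlap. All classes then receive the same saliency map up to scale.

In a convolutional layer, columns at distant locations do not overlap. For feature maps of side $N$, the general theory therefore gives a guarantee only at depth exponential in $N$. Sixt et al. observed something more local. Their cosine similarity convergence (CSC) compares the channel vectors at one location, and these align within a few layers. They also found that the dense layers of VGG-16 rescale coarse regions of the map without selecting different details.

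For $1\times1$ kernels this follows from their theorem, since each location has its own chain. With wider kernels, every layer mixes the channels but also brings in relevance from elsewhere. *Does depth still force convergence at a typical location?*

We show that the answer depends on the dimension of the input. On a line, the relevance of two classes can interleave only by crossing, and each crossing mixes them. We turn this into an exact inequality for the $p$-variation (Theorem 1). It yields a sharp convergence rate that is independent of $N$ (Theorem 2). In the plane, the two classes can slide past each other, and exponential depth is necessary (Theorem 3). Downsampling rules this out (Theorem 4).

## 2. Theoretical Analysis

**Notation** Layers $l=0,\dots,L$ live on a $d$-dimensional grid of side $N$, and layer $0$ is the input. Each location holds between $1$ and $c$ neurons, its channels. Relevance is propagated by $r_{l-1}=A_lr_l$. For a layer with weights $w$ and input $h$, the $z^+$-rule has
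$$A(i,j)=\frac{[w_{ji}h_i]^+}{\sum_k[w_{jk}h_k]^+}.$$
We allow $A_l$ to be the product of these matrices over a block of layers. Inactive neurons receive no relevance and are deleted. Vectors are divided entrywise, and $\operatorname{osc}$ denotes maximum minus minimum.

**Convolutional chains** We call $A_1,\dots,A_L$ an *$\varepsilon$-chain* of radius $\rho\ge1$ if $A_l(i,j)\in[\varepsilon,1]$ whenever the locations of $i$ and $j$ differ by at most $\rho$ in every coordinate, and $A_l(i,j)=0$ otherwise. Padding is zero or circular, and $N>2\rho$. Each row and column has at most $K=c(2\rho+1)^d$ non-zero entries. The network may have negative weights: an entry is positive as soon as one active path of positive weights through the block joins $i$ to $j$.

**Local convergence** Let $r_L^{\rm cat},r_L^{\rm dog}\ge0$ be the top relevance of two classes, with a strictly positive sum. Define the total relevance and the *class share* by
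$$m_l=r_l^{\rm cat}+r_l^{\rm dog},\qquad u_l=r_l^{\rm cat}/m_l .$$
Let $\operatorname{gap}(x)$ be the oscillation of $u_0$ over the channels at location $x$. It vanishes exactly when the two channel vectors at $x$ form a rank-1 matrix. We study
$$F(\delta)=\text{the fraction of locations with }\operatorname{gap}(x)>\delta .$$

A small gap forces alignment in the sense of CSC. Giving the logits relevance $(a,b)$ produces the local vector $m_0(x)\odot(b+(a-b)u_0(x))$. The sine of its angle with $m_0(x)$ is at most $\operatorname{gap}(x)\,|a-b|/|b+(a-b)u^*|$, where $u^*$ is the share of any one channel. For standard Gaussian $(a,b)$, this tends to zero in probability with the gap.

**Averaging** The shares satisfy
$$u_{l-1}=P_lu_l,\qquad P_l(i,j)=\frac{A_l(i,j)\,m_l(j)}{m_{l-1}(i)},\tag{1}$$
and $P_l$ is row-stochastic. Suppose that the rows $I$ of a matrix $A$ are supported on the columns $J$, and that all entries in $I\times J$ lie in $[a,b]$ with $a>0$. The corresponding rows of $P$ all dominate $(a/b)\,m(j)/\sum_Jm$. This gives the classical contraction
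$$\operatorname{osc}_I(Ar/Am)\le(1-a/b)\operatorname{osc}_J(r/m).\tag{2}$$
A product of $N$ consecutive matrices of an $\varepsilon$-chain has all entries in $[\varepsilon^N,K^N]$. Hence
$$\operatorname{osc}u_0\le\big(1-(\varepsilon/K)^N\big)^{\lfloor L/N\rfloor}.\tag{3}$$
This is the type of guarantee supplied by Birkhoff (1957), Hajnal (1976) and Sixt et al. (2020).

### 2.1. Sequences

For a finite sequence $u$ and $p\ge1$, its $p$-variation is
$$V_p(u)=\max_{i_0<\dots<i_k}\ \sum_{t=1}^k|u(i_t)-u(i_{t-1})|^p .$$
A matrix is a *staircase* if the support of each row $i$ is a non-empty interval $[a_i,b_i]$, with $a_i$ and $b_i$ non-decreasing. For $d=1$, we order neurons by location and then by channel. The matrices of a zero-padded $\varepsilon$-chain are then staircases.

**Theorem 1.** *Let $A$ be a staircase with at most $K$ non-zero entries in each row and column. Suppose that these entries lie in $[\varepsilon,1]$ after some positive rescaling of rows and columns. If $p\ge12K^3/\varepsilon$, then for every real vector $r$ and every positive vector $m$,*
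$$V_p(Ar/Am)\le V_p(r/m).$$

Classical variation diminishing theorems impose sign conditions on the minors (Schoenberg, 1930). Here the $2\times2$ minors may have either sign. The constant in the inequality is exactly one, so it can be iterated through any number of different layers.

The order $1/\varepsilon$ is necessary. Take the rows $(1,0),(\varepsilon,1),(1,\varepsilon),(0,1)$, with $r=(0,1)$ and $m=(1,1)$. The shares $(0,1)$ become $(0,\frac1{1+\varepsilon},\frac\varepsilon{1+\varepsilon},1)$, and $V_p$ increases whenever $p\le(\log 2)/\varepsilon$.

This example also contains the idea of the proof. A crossing turns one jump into three smaller ones, and for large $p$ their reduced size outweighs their number. In Appendix A, we factor an arbitrary staircase into such crossings.

**Theorem 2.** *Let $d=1$.*

*(a) For every $\varepsilon$-chain with $L\ge2$ and $\max m_L\le2^L\min m_L$, and for $p=12K^3/\varepsilon$,*
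$$V_p(u_0)\le\frac{CN}{\log L},\qquad F(\delta)\le\frac{C}{\delta^p\log L},$$
*where $C$ depends only on $\varepsilon,\rho,c$.*

*(b) For every $L\ge6$, there are ReLU networks and inputs with arbitrarily large $N$ whose $z^+$ matrices satisfy the hypotheses of (a) with $\varepsilon=1/20$, $\rho=1$, $c=2$, and for which*
$$F(1/10)\ge\frac1{4\lceil\log_8L\rceil+4}.$$

To prove (a), we find one layer whose shares are close to a sequence with only $O(N/\log L)$ jumps. Theorem 1 prevents the remaining layers from rebuilding the lost variation (Appendix B). For (b), we trap relevance in cells of length $\Theta(\log L)$ (Appendix C).

### 2.2. Images

**Theorem 3.** *For every $\delta>0$ there are $\varepsilon,\gamma,N_0>0$ with the following property. For every power of two $N\ge N_0$ and every $1\le L\le e^{\gamma N}$, there are a ReLU network and an $N\times N$ input such that:*

1. *The network has $L$ blocks and a dense layer with two logits. Each block is a circular $3\times3$ convolution followed by two $1\times1$ convolutions.*
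2. *The input and all block outputs have nine channels, with values in $\{1,2\}$. The number of channels inside the blocks is bounded by an absolute constant.*
3. *The $z^+$ matrices of the blocks form an $\varepsilon$-chain, and $m_L$ is constant.*
4. *At all but a fraction $\delta$ of the pixels $x$,*
$$\|r_0^{\rm cat}(x)-e_1\|_1+\|r_0^{\rm dog}(x)-e_2\|_1\le\delta,$$
*where $e_1,e_2$ are the first two channel unit vectors.*

At these pixels the gap is at least $1-2\delta$, and the map from logit relevance to channel relevance is almost an isometry. Two random relevance vectors arrive with almost the angle they had at the logits. By (3), the exponential range of depths is optimal up to the value of $\gamma$.

The construction starts with wide stripes of cat and dog relevance. Two perpendicular shears turn stripes of width $2s$ into stripes of width $s$. They take $O(s)$ layers, during which positivity blurs only a boundary of width $O(\sqrt{\varepsilon s})$. The relative losses $O(\sqrt{\varepsilon/s})$ are summable over dyadic $s$, so the classes reach the pixel scale almost unmixed. We borrow this cascade from fluid mixing (Aizenman, 1978; Depauw, 2003; Colombo et al., 2023). Appendix D shows that a convolutional network can generate it in its own forward pass.

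### 2.3. Downsampling

In a *strided $\varepsilon$-chain*, $2^L$ divides $N$ and layer $l$ has side $N/2^l$. The entry of $A_l$ between a lower location $x$ and an upper location $y$ lies in $[\varepsilon,1]$ if $\|x-2y\|_\infty\le\rho$, and is zero otherwise. One matrix may represent a whole stage of convolutions together with its downsampling.

**Theorem 4.** *Let $s=\lceil\log_2(8d\rho)\rceil$. For every strided $\varepsilon$-chain, in any dimension and for any $m_L>0$,*
$$F(\delta)\le\delta^{-1}\Big(1-\tfrac12(\varepsilon/K)^s\Big)^{\lfloor L/s\rfloor}.$$

With downsampling, a pixel is connected to boundedly many neurons in each layer, which leaves no room for the cascade. The proof is in Appendix E.

## 3. Results

The table collects the worst-case behavior for fixed $\rho$, $c$, small $\delta$ and small $\varepsilon$. Its first row is the known case and follows from (2).

| Architecture | Local convergence |
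|---|---|
| Dense or $1\times1$ layers | Exponential in $L$ |
| Sequences, stride 1 | $F=\Theta(1/\log L)$ in the worst case over $N$ |
| Images, stride 1 | $F$ can stay near one until $L=e^{\Theta(N)}$ |
| Stride 2, any dimension | Exponential in the number of stages |

Thus, on sequences, a depth independent of the input length suffices for most locations. On images, guaranteeing convergence at the median pixel needs exponential depth, just as global convergence does.

## 4. Discussion

The measurements of Sixt et al. are consistent with our results, because all their networks downsample. Our theorems separate two features that those networks combine. Repeated downsampling forces local convergence of a positive chain. Adding convolutions at a fixed resolution need not.

**LRP$_{CMP}$** This method can feed signed relevance from the dense layers into a $z^+$ chain (Kohlbrenner et al., 2020). Scale that relevance so that $|r_L|\le1$, and set $m_L=1$ and $u_L=(1+r_L)/2$. The explanation is $m_0\odot(2u_0-1)$, a class-independent map times a mask. On sequences, Theorem 1 says that this mask has no more $p$-variation than $r_L$. This makes precise the observation that the dense layers cannot select new details. On images, the cascade turns stripes of width $N/4$ into class-specific detail at the pixel scale.

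**Reading CSC curves** In Theorem 3, relevance is uniform over the channels at the output of every block. The local cosine similarity there is exactly $\pm1$, yet the alignment is gone at the input. Local convergence at an intermediate layer is therefore no certificate for the layers below it.

**Limitations** Our results are worst-case statements, and we report no experiments. The upper bounds require positivity on the whole window of each block, which a trained network may violate. Their constants are too large for numerical predictions about VGG-16. The networks in the lower bounds are built by hand, and we do not claim that their class-sensitive explanations are faithful.

## 5. Related Work

**Limitations of attribution** Adebayo et al. (2018) introduced the parameter randomization test, and Sixt et al. (2020) linked its failure to rank-1 convergence. Binder et al. (2023) identified shortcomings of the test itself. Binder et al. (2025) used products of LRP matrices to bound attribution values and their averages. The Markov chain view of the $z^+$-rule is due to Zhang et al. (2018), and Zimmermann et al. (2026) extend it to a game covering LRP$_{\alpha\beta}$. We know of no earlier bound on local convergence for overlapping kernels that is uniform in the input size.

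**Variation diminution** The classical theory characterizes matrices that do not increase the number of sign changes; see Choudhury and Yadav (2023) for a recent account. Our factorization is modeled on the bidiagonal factorization of totally non-negative matrices (Fallat and Johnson, 2011). We additionally allow factors that reverse the order of two entries.

**Inhomogeneous chains** Saloff-Coste and Zúñiga (2010) study global merging of time-inhomogeneous Markov chains. Rassoul-Agha et al. (2023) estimate the merging of polymer measures from nearby starting points in a solvable random environment. Theorem 2 allows any bounded deterministic environment. Its choice of a layer where little information is lost resembles the entropy method of Benjamini et al. (2015).

## 6. Conclusion

We determined the worst-case rate of local convergence for positive convolutional chains: logarithmic on sequences, and absent until exponential depth on images. Downsampling makes it exponentially fast. A natural experiment is to measure CSC on trained networks while varying depth and the number of downsampling stages separately.

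## A. Proof of Theorem 1

**Conditions on $A$** Row scalings cancel in $Ar/Am$, and column scalings can be absorbed into $r$ and $m$. We may thus assume that the non-zero entries lie in $[\varepsilon,1]$. Put $\eta=\varepsilon/(8K^3)$, so that $p\eta\ge\sqrt2$.

We use two elementary facts. The function $V_p^{1/p}$ is a seminorm. Also, $V_p(u\circ Q)\le V_p(u)$ for every non-decreasing index map $Q$.

**Proof sketch** (1) A swap of neighbors that leaks a fraction $\eta$ does not increase $V_p$. (2) We sort one wire per non-zero entry of $A$ by such swaps. (3) The leaks stay inside the support of $A$. (4) The wire weights can be corrected to give $A$ exactly.

**Proof. (1)** A *leaky swap* replaces adjacent loads $z_1=(r_1,m_1)$ and $z_2=(r_2,m_2)$ by
$$\eta z_1+(1-\eta)z_2,\qquad(1-\eta)z_1+\eta z_2 .$$
If their ratios agree, the ratio sequence is unchanged. Otherwise, apply an affine map to all ratios so that these two become $0$ and $1$. The new ratios $\alpha,\beta$ satisfy
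$$\alpha=\frac1{1+X},\quad1-\beta=\frac1{1+Y},\quad X=\frac{\eta m_1}{(1-\eta)m_2},\quad Y=\frac{\eta m_2}{(1-\eta)m_1}.$$
Here $\eta^2\le XY<1$ and $\alpha-\beta=(1-XY)\,\alpha(1-\beta)>0$. Bernoulli's inequality gives
$$\alpha^p+(\alpha-\beta)^p+(1-\beta)^p\le\frac{3+pX+pY}{1+pX+pY+p^2XY}\le1 .$$
It follows that for all $a\le0$ and $b\ge1$,
$$(\alpha-a)^p+(\alpha-\beta)^p+(b-\beta)^p\le(b-a)^p,\tag{4}$$
since the right side grows faster than the left as $a$ decreases or $b$ increases.

The extended sequence $(\dots,0,\alpha,\beta,1,\dots)$ contains both the old and the new sequence. Among its subsequences attaining $V_p$, choose one using as few of $\alpha,\beta$ as possible.

Suppose that it uses both. Let $a$ be the preceding value and $b$ the following value. If $a\ge\alpha$, deleting $\alpha$ does not decrease the sum, contrary to our choice. If $0<a<\alpha$, or if there is no predecessor, inserting the old entry $0$ does not decrease the sum. So we may assume $a\le0$, and symmetrically $b\ge1$. By (4), both new entries can be deleted, a contradiction.

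Suppose that it uses exactly one. The sum is convex in that entry, so it can be replaced by $0$ or $1$ without loss. After deleting a possible repetition, we again have a contradiction.

The maximum is therefore attained in the old sequence, and the swap does not increase $V_p$.

**(2)** Create a wire $(i,j)$ for each non-zero entry of $A$. Order the wires by $j$ and then by $i$. Load wire $(i,j)$ with $w_{ij}(r_j,m_j)$, where the weights $w_{ij}>0$ are chosen in step (4). The ratios on the wires are a non-decreasing reindexing of $r/m$.

Now sort the wires by $i$ and then by $j$, using adjacent swaps that each remove an inversion. At every swap, each of the two wires hands a fraction $\eta$ of its load to the other. Finally, add the loads of all wires with the same $i$. This last operation averages the ratios over consecutive groups, so its result is a convex combination of subsequences.

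The procedure therefore computes $(Br,Bm)$ for a matrix $B$ with $V_p(Br/Bm)\le V_p(r/m)$.

If $(i,j)$ moves right past $(i',j')$, then $j<j'$ and $i>i'$. Hence
$$a_{i'}\le a_i\le j<j'\le b_{i'}\le b_i,$$
so $(i,j')$ and $(i',j)$ are also in the support. Each wire thus takes part in at most $K^2$ swaps.

**(3)** Fix a non-zero column $j$. Let $R$ be the rightmost slot occupied by a wire with column index at most $j$. A swap in slots $R-1,R$ leaves $R$ unchanged, since the wire moving right has the smaller column index. A swap in slots $R,R+1$ increases $R$. So load originating in column $j$ never lies to the right of $R$.

Let $(i^+,j^+)$ be the wire in slot $R$ at the end. If $B(i,j)>0$, then $i\le i^+$, and so $a_i\le a_{i^+}\le j^+\le j$. Symmetrically, $b_i\ge j$. The support of $B$ lies in that of $A$.

**(4)** On the support of column $j$ of $A$, we can thus write $B_{\cdot j}=Gw_{\cdot j}$ for a square matrix $G$ independent of the weights. Load is conserved, so $G$ is column-stochastic. Its diagonal is at least $(1-\eta)^{K^2}\ge1-\eta K^2$. Hence
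$$\|G-I\|_{1\to1}\le2\eta K^2=\frac\varepsilon{4K}.$$
Set $w_{\cdot j}=G^{-1}A_{\cdot j}$. Since $\|A_{\cdot j}\|_1\le K$, the Neumann series gives $\|w_{\cdot j}-A_{\cdot j}\|_1\le\varepsilon/3$. All weights are positive, and $B=A$. ∎

## B. Proof of Theorem 2(a)

**Conditions on the chain** It suffices to treat zero padding. A circular chain can be unrolled into $M$ periods and cut at both ends. This changes $u_0$ only within distance $\rho L$ of the ends. Since $V_p$ is superadditive over disjoint intervals, letting $M\to\infty$ gives the bound for one period.

Normalize $\min m_L=1$, and put
$$T=\Big\lfloor\frac{\log L}{2\log(eK/\varepsilon)}\Big\rfloor,\qquad\lambda=\Big(\frac\varepsilon{eK}\Big)^T\ge L^{-1/2}.$$
As $V_p(u_0)\le cN$ always holds, we may assume that $L$ is large and $1\le T\le L/4$.

**Proof sketch** (1) The total relevance varies moderately in most layers. (2) In one such layer, a martingale moves very little. (3) The shares $T$ layers below are then close to a sequence with few jumps. (4) Theorem 1 carries this to the input.

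**Proof. (1)** Let $\varphi_l(x)$ be the logarithm of the largest entry of $m_l$ at location $x$. For $|x-x'|\le1$ we have $\varphi_{l-1}(x)\ge\varphi_l(x')+\log\varepsilon$. Therefore
$$\varphi_{l-1}(x)-\varphi_l(x)\ge\log\varepsilon+\tfrac12\sum_{x'=x\pm1}[\varphi_l(x')-\varphi_l(x)]^+,$$
where neighbors outside the grid are omitted. Sum over $x$ and $l$. Since $\varphi_L\ge0$ and $\varphi_0\le L\log(2K)$,
$$\sum_{l=1}^LV_1(\varphi_l)\le2NL\log(2K/\varepsilon).\tag{5}$$

**(2)** Let $X_0$ be a uniform input neuron, and draw $X_l$ from $P_l(X_{l-1},\cdot)$. By (1), $u_l(X_l)$ is a martingale in $[0,1]$. Put
$$E_l=\mathbb E\big(u_l(X_l)-u_{l-T}(X_{l-T})\big)^2 .$$
Orthogonality of the increments gives $\sum_{l=T}^LE_l\le T$. Applying Markov's inequality to this sum and to (5), we find a layer $l\ge T$ with
$$E_l\le4T/L,\qquad V_1(\varphi_l)\le8N\log(2K/\varepsilon).$$

**(3)** Greedily partition the locations into intervals that have at most $T$ locations and on which $\operatorname{osc}\varphi_l\le T$. There are at most $1+(N+V_1(\varphi_l))/T$ intervals. At both endpoints of each, select a neuron with the largest $m_l$. Call the set of selected neurons $S$.

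The *cone* of a neuron $i$ in layer $l-T$ consists of the neurons of layer $l$ within distance $\rho T$. It spans at least $\min(N,T+1)$ locations, so it contains an endpoint of every interval that it meets. Let $Q(i)$ be the leftmost maximizer of $m_l$ among the elements of $S$ in the cone.

Every $j$ in the cone then has $m_l(j)\le e^Tm_l(Q(i))$. Hence $m_{l-T}(i)\le(eK)^Tm_l(Q(i))$. The entries of $A_{l-T+1}\cdots A_l$ on the cone are at least $\varepsilon^T$, and so
$$\mathbb P\big(X_l=Q(i)\mid X_{l-T}=i\big)\ge\lambda .$$
For $\tilde u=u_l\circ Q$, this implies
$$\mathbb E\big(\tilde u(X_{l-T})-u_{l-T}(X_{l-T})\big)^2\le E_l/\lambda\le4T/\sqrt L.\tag{6}$$

The map $Q$ is non-decreasing. Indeed, if $i<i'$ and $Q(i')<Q(i)$, both selected neurons lie in both cones. They then have equal $m_l$, contradicting the leftmost choice. If $N>T$, we obtain $V_p(\tilde u)\le|S|\le CN/T$. If $N\le T$, all cones coincide and $V_p(\tilde u)=0$.

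**(4)** Let $\tilde u_0=P_1\cdots P_{l-T}\tilde u$. Theorem 1 gives $V_p(\tilde u_0)\le CN/T$. By Jensen's inequality and (6), the error $v=u_0-\tilde u_0$ satisfies $\sum_iv(i)^2\le4cNT/\sqrt L$. Since $|v|\le1$ and $p\ge2$, we have $V_p(v)\le2^p\sum_iv(i)^2$. The triangle inequality for $V_p^{1/p}$ yields
$$V_p(u_0)\le C\Big(\frac NT+\frac{NT}{\sqrt L}\Big)\le\frac{C'N}{\log L}.$$
Each location with gap above $\delta$ contributes at least $\delta^p$ to $V_p(u_0)$, which gives the bound on $F$. ∎

## C. Proof of Theorem 2(b)

We first show that a block can compute any local update while routing relevance by any positive local rule. We use circular padding.

**Lemma 1.** *Suppose that all activations lie in $\{1,2\}$. For each pattern $\omega$ of activations in a kernel window, prescribe an output $g(\omega)\in\{1,2\}^c$ and a strictly positive probability vector $q(\omega)$ on the window. There is a ReLU block, consisting of one convolution and two $1\times1$ convolutions, that outputs $g(\omega)$ and whose $z^+$ matrix has column $q(\omega)$ at every output channel. Its width depends only on $c$ and the window size.*

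**Proof.** The first layer copies each window entry $h_i$ and computes the pattern indicators
$$I_\omega=\Big[1-\sum_i|h_i-\omega_i|\Big]^+ .$$
This is a ReLU layer because $|h_i-\omega_i|$ is affine on $\{1,2\}$. The second layer copies the indicators and computes
$$G_i=h_i-\sum_\omega(\omega_i-q_i(\omega))I_\omega .$$
Output channel $k$ is $2\sum_iG_i-\sum_\omega(2-g_k(\omega))I_\omega$.

On the pattern $\omega$, we get $G_i=q_i(\omega)>0$ and the output $g(\omega)$. The indicators enter $G_i$ and the outputs with non-positive weights, so they receive no relevance. Each output sends the fraction $q_i(\omega)$ to $G_i$, which passes all of it to $h_i$. ∎

Any top relevance $r_L\ge0$ is realized by a logit with weights $r_L(j)/h_L(j)$, when the relevance of the logit is initialized with its value.

**The trap walk** Divide a cycle into cells of length $2D$, with $D\ge2$. The walk $R$ steps toward the middle of its cell with probability $0.8$, stays with probability $0.1$, and steps away with probability $0.1$. Let $\ell(x)\in\{0,\dots,D-1\}$ be the distance from $x$ to the two middle locations.

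The walk is reversible with respect to $\pi(x)=8^{-\ell(x)}$. Count leaving the cell as reaching $\ell=D$. The expected increment of $8^\ell$ is zero for $\ell\ge1$ and $0.7$ for $\ell=0$. Optional stopping gives
$$\mathbb P_x(\text{leave the cell within }t\text{ steps})\le\frac{8^{\ell(x)}+t}{8^D}.\tag{7}$$

**Proof of Theorem 2(b).** Let $D=\lceil\log_8L\rceil+1$, and let $N$ be any multiple of $4D$. Use two channels. For $l\ge2$, put
$$A_l\big((x,k),(y,k')\big)=R(y,x)/2 .$$
Set $m_L=\pi$ in both channels, and let $u_L$ be $1$ on odd cells and $0$ on even cells. Then $\max m_L/\min m_L=8^{D-1}\le8L\le2^L$.

By reversibility, $m_l=\pi$ for $l\ge1$, and for $l\ge2$ the matrix $P_l$ moves locations according to $R$. By (7), $u_1\ge3/4$ on odd cells and $u_1\le1/4$ on even cells.

In $A_1$, let the entry be $4/12$ if $(k,y)$ equals $(1,x-1)$ or $(2,x+1)$, and $1/12$ elsewhere in the window. At the last location $x$ of an odd cell, the values of $\pi$ at $x-1,x,x+1$ have ratio $8:1:1$. The two channels therefore average $u_1$ with weights $(32,1,1)/34$ and $(8,1,4)/13$. Their difference is
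$$\frac{144\,u_1(x-1)-21\,u_1(x)-123\,u_1(x+1)}{442}\ge\frac{108-21-30.75}{442}>\frac1{10}.$$
Thus $F(1/10)\ge1/(4D)$.

All these matrices are column-stochastic, with window entries at least $1/20$. A column depends only on which half of its cell it belongs to. Store this bit in an input channel, copy it through the blocks, and apply Lemma 1. ∎

## D. Proof of Theorem 3

**Setup** Write $N=2^n$. In this appendix, pixels are pairs $(x,y)$, and $x[k]$ is the $k$-th binary digit of $x$. The letter $C$ denotes absolute constants. Fix a small $\eta\le1/4$ and put $w=N/4$. Let $D$ be the power of two in $(\eta w/2,\eta w]$, and take $N_0$ so large that $D\ge1/\eta$. With $\gamma=\eta/8$, we have $L\le4^D$.

Every block except the first distributes relevance uniformly over channels. We describe these blocks by a random walk on pixels, running from the top toward the input. We use the norm $\|f\|=N^{-2}\sum|f|$, which column-stochastic matrices do not increase.

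**Proof sketch** (1) A noisy shear performs an XOR on binary digits. (2) A cascade of shears turns wide stripes into alternating columns. (3) Traps preserve the wide stripes through any remaining depth. (4) The first block turns columns into channels. (5) Nine channels supply all the required digits.

**Proof. (1)** Let $s=2^i$. Choose a moving coordinate, and a *control digit* of the other coordinate with index $i-1$ or $i+1$. A *shear of size $s$* consists of $T=\lfloor s/(1-\eta)\rfloor\in[s,2s]$ steps. In each step, with probability $1-\eta$, the current control digit is added to the moving coordinate. With probability $\eta$, the walk instead takes a uniform step in $\{-1,0,1\}^2$. Each step is a mixture of permutations, so it preserves the uniform distribution.

Start from a uniform pixel. We claim that, except with probability $C\sqrt{\eta/s}$, the control digit is unchanged and digit $i$ of the moving coordinate is XORed with it.

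The displacement of the other coordinate is a martingale with variance at most $\eta T$, independent of the start. By Doob's inequality, its expected maximal size is at most $2\sqrt{\eta T}$. The control digit is constant on stripes of width at least $s/2$. So the probability that it ever changes is at most $8\sqrt{\eta T}/s$.

Outside this event, the walk agrees with the one whose control digit is frozen at its initial value $b$. The moving coordinate of the frozen walk is displaced by $bs+\Delta$, where $\Delta$ is independent of that coordinate's starting value. Moreover,
$$\operatorname{Var}(\Delta\mid b)\le4\eta T,\qquad|\mathbb E(\Delta\mid b)|\le s-(1-\eta)T\le\min(1,\eta s)\le\sqrt{\eta s}.$$
Adding $bs$ performs the XOR. Adding $\Delta$ changes digit $i$ with probability at most $\mathbb E|\Delta|/s\le C\sqrt{\eta/s}$. This proves the claim.

**(2)** Let $(a,b)=(x,y)$ for even $k$ and $(a,b)=(y,x)$ for odd $k$. *Round $k$* first shears $b$ by $2^{k+1}$ under the control of $a[k]$. It then shears $a$ by $2^k$ under the control of $b[k+1]$. If both shears succeed, the final value of $a[k]$ is the initial value of $b[k+1]$.

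The *cascade* runs the rounds $k=n-3,\dots,0$. Let $\chi$ be the digit $b[n-2]$ for its top round. This digit forms stripes of width $w$. Summing the failure probabilities over dyadic $s$, the final $x[0]$ equals the initial $\chi$ except with probability $C\sqrt\eta$.

The walk stays uniform. Hence the cascade maps the relevance densities $\chi$ and $1-\chi$ to within $C\sqrt\eta$ of $x[0]$ and $1-x[0]$.

**(3)** Place the cascade directly above the first block. Above the cascade, place $Dw$ *smoothing* blocks, each taking a uniform step in $\{-1,0,1\}^2$. In all higher blocks, the coordinate defining $\chi$ follows the trap walk, with cells aligned to the stripes. The other coordinate takes an independent uniform step in $\{-1,0,1\}$. At the top, give the two classes the densities $\chi$ and $1-\chi$.

By (7), a uniformly started walk leaves its cell during the trap blocks with probability at most $1/(7D)+L/8^D\le2\eta$. Its density $\mu$ afterwards depends on one coordinate, has period $2D$, and has mean one.

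Smoothing displaces this coordinate by at most $\sqrt{Dw}$ in root mean square. All cells carry equal mass, so it changes $\chi$ with probability at most $C(D+\sqrt{Dw})/w\le C\sqrt\eta$.

The law of the smoothing displacement is unimodal, with maximum at most $C/\sqrt{Dw}$. Translating it by at most $2D$ therefore changes it by at most $C\sqrt{D/w}$ in $\ell^1$. The average of the $2D$ translates of $\mu$ is the constant one. So the smoothed density is within $C\sqrt\eta$ of uniform.

Together, these estimates show that the two classes enter the cascade within $C\sqrt\eta$ of $\chi$ and $1-\chi$.

If depth $L$ is reached during smoothing, there are no traps. The total density is then exactly uniform and the same conclusion holds. If depth $L$ is reached earlier, cut the cascade there, and use as top relevance what its omitted part would produce from $\chi$ and $1-\chi$. In all cases $m_L$ is constant and, summing over channels,
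$$\|r_1^{\rm cat}-x[0]\|+\|r_1^{\rm dog}-(1-x[0])\|\le C\sqrt\eta .\tag{8}$$

**(4)** In the first block, a neuron at $(x,y)$ spreads a fraction $\eta$ of its relevance uniformly over its window. It divides the rest equally between $(x,y)$ and $(x+1,y)$, using channel 1 if $x$ is odd and channel 2 if $x$ is even.

Without the uniform part and the error in (8), every pixel would receive $e_1/2$ from cat and $e_2/2$ from dog. Double the top relevance. The left side of item 4 then has average at most $C\sqrt\eta$ over the pixels. Choosing $C\sqrt\eta\le\delta^2$ and applying Markov's inequality proves item 4. With nine channels, every window entry of every block is at least $\varepsilon=\eta/81$.

**(5)** It remains to make the routing a function of the local activations. We encode bits by the values $1$ and $2$. One input channel stores the direction of the trap walk and is copied throughout.

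Each coordinate, say $x$, uses four more channels. During round $k$, they hold $x[k]$, $x[k+1]$, a work bit, and a permanent bit $t(x)$. Here $t(x)$ is the digit immediately above the lowest non-zero digit of $x$, with $t(0)=0$; this is the paperfolding sequence. The input contains $x[0],x[1],0,t(x)$, and the first block copies them. The forward pass meets the rounds in increasing order, so round $k$ must compute $x[k+2]$.

That digit is constant on dyadic intervals of length $2^{k+2}$. The midpoint of such an interval is recognized locally by $x[k+1]=1$ and $(x-1)[k+1]=0$. At the midpoint, $t(x)=x[k+2]$.

In each block of the round, midpoints set their work bit to $t(x)$. Every other pixel copies the work bit from $x+1$ if $x[k+1]=0$, and from $x-1$ otherwise. All work bits equal $x[k+2]$ after $2^{k+1}+1$ blocks, and the round has at least $3\cdot2^k$ blocks. Its last block also replaces the two stored digits by $x[k+1]$ and the updated work bit.

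All updates and routing probabilities are now functions of a $3\times3$ window with nine channels. Lemma 1 supplies the network. ∎

## E. Proof of Theorem 4

**Proof.** Number locations from zero. Let $J_t(x)$ be the set of neurons in layer $t$ connected to the input location $x$. On an infinite grid, induction shows that its locations form, in each coordinate, the interval
$$\Big[\Big\lceil\frac{x+\rho}{2^t}\Big\rceil-\rho,\ \Big\lfloor\frac{x-\rho}{2^t}\Big\rfloor+\rho\Big].\tag{9}$$
Zero padding intersects this interval with the grid, and circular padding reduces it modulo the side length. Both operations preserve equality of such sets.

Call $t$ *good for $x$* if, in every coordinate, $\lfloor x/2^t\rfloor=2^sq+a$ with $2\rho\le a\le2^s-2\rho$. The locations of $J_t(x)$ lie within $\rho$ of $\lfloor x/2^t\rfloor$. For good $t$, formula (9) shows that each of them is connected, $s$ layers higher, to the same interval $[q+1-\rho,\,q+\rho]$.

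Consequently, all entries of $A_{t+1}\cdots A_{t+s}$ on $J_t(x)\times J_{t+s}(x)$ lie in $[\varepsilon^s,K^s]$. By (2),
$$\operatorname{osc}_{J_t(x)}u_t\le\big(1-(\varepsilon/K)^s\big)\operatorname{osc}_{J_{t+s}(x)}u_{t+s}.$$
For other $t$, the inequality holds with factor one, by (1).

Take $x$ uniform and consider $t=0,s,2s,\dots$ with $t+s\le L$. The events that these $t$ are good depend on disjoint binary digits, so they are independent. Each has probability at least $1-4d\rho/2^s\ge1/2$. Therefore
$$\mathbb E\operatorname{gap}(x)\le\Big(1-\tfrac12(\varepsilon/K)^s\Big)^{\lfloor L/s\rfloor},$$
and Markov's inequality gives the bound on $F(\delta)$. ∎
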